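# When Are Linear Systems Hard to Identify: A Two-Sided Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares is the standard method for learning a $d$-dimensional linear system $x_{t+1}=Ax_t+w_t$ from one trajectory, but its guarantees degrade when $A$ has large Jordan blocks. Simchowitz, Mania, Tu, Jordan and Recht (2018) asked whether this loss is real and, if so, whether another estimator can avoid it. We answer both questions for standard Gaussian noise. The loss is real: least squares needs $\Omega(d^2)$ steps on a marginally stable system of constant norm. It is also avoidable: an estimator that regresses states on both of their neighbors in time has operator-norm error $O\big((1+\|A\|^2)\sqrt{d/T}\big)$ after $T\gtrsim d$ steps. This bound holds for every matrix $A$, including explosive ones on which least squares is inconsistent. A matching lower bound determines the minimax error over $\{\|A\|\le L\}$ up to absolute constants, for every $L\ge1$. Finally, when the norm may be as large as $\sqrt d$, every estimator needs $\widetilde\Omega(d^2)$ steps, even for marginally stable systems.

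## 1 Introduction

Estimating a linear dynamical system from its trajectory is a basic problem in learning from dependent data. All $T$ steps apply the same matrix $A$, so one hopes to pool them and obtain the error $\sqrt{d/T}$ of regression with $T$ independent samples. Simchowitz et al. (2018) showed that this pooling does not require mixing. Least squares converges whenever the spectral radius satisfies $\rho(A)\le1$, that is, whenever the system is *marginally stable*.

Two gaps remain. First, their guarantee requires about $d^2\log d$ steps when $A$ has Jordan blocks of size proportional to $d$, whereas their lower bound is at most linear in $d$. They left open whether a sharper analysis, or a different estimator, removes this dependence. Second, finite-sample results for unstable systems exclude explosive eigenvalues with more than one independent eigenvector, because least squares is inconsistent there (Faradonbeh et al., 2018; Sarkar and Rakhlin, 2019). This leads to two questions:

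> *Do large Jordan blocks slow down least squares, or all estimators, or neither?*
>
> *How long must one observe a linear system about whose spectrum nothing is known?*

We answer them by viewing the trajectory from both directions in time. Given its two neighbors, a state is Gaussian with a linear mean and a fixed covariance, however the system behaves in the long run. This gives **independent local observations** of $A$. It also guarantees **coverage** of every direction, at a level that depends only on $\|A\|$. Section 3 defines the model and the estimator, Section 4 states the results, and Section 5 outlines the proofs, which appear in full in the appendices.

We make three contributions.

1. **A quadratic lower bound for least squares.** On a system with two large Jordan blocks and constant norm, least squares has constant error until $T\gtrsim d^2$.
2. **An estimator that works for every system.** One linear regression and one matrix inversion give error $O\big((1+\|A\|^2)\sqrt{d/T}\big)$, with no logarithmic factor and no condition on the spectrum.
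3. **Lower bounds for all estimators.** The rate above is minimax optimal, including its dependence on the norm. For marginally stable systems of norm $\sqrt d$, a nearly quadratic trajectory length is unavoidable.

The table gives the length of a single trajectory needed for error at most $1$ with probability $3/4$. Here $d$ is large, $L_0$ is a large absolute constant, and $\widetilde\Theta$ hides factors of $\log d$.

| Class | Least squares | Best estimator |
|---|---|---|
| $\rho(A)\le1$, $\lVert A\rVert\le L_0$ | $\widetilde\Theta(d^2)$ | $\Theta(d)$ |
| $\rho(A)\le1$, $\lVert A\rVert\le\sqrt d$ | $\widetilde\Theta(d^2)$ | $\widetilde\Theta(d^2)$ |
| $\lVert A\rVert\le L$, for $L\ge L_0$ | inconsistent | $\Theta(L^4d)$ |

The $\widetilde O(d^2)$ upper bounds and the inconsistency were known, as were lower bounds linear in $d$. To our knowledge the rest is new.

## 2 Related Works

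**Identification from one trajectory.** The closest work is Simchowitz et al. (2018), whose bound we recall in Section 4.1. Jedra and Proutière (2019, 2020) give instance-specific lower bounds and sharp rates for stable systems, with constants that depend on the system. Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) allow explosive eigenvalues of geometric multiplicity one. Naeem and Pajic (2023) point to high-dimensional difficulties of least squares with large Jordan blocks. Tsiamis and Pappas (2021) prove exponential lower bounds for under-excited systems. In our lower bounds, every coordinate receives unit noise.

**Identification from many trajectories.** Tu et al. (2024) show that with $m\gtrsim d$ independent trajectories, least squares attains the prediction risk of independent data without any stability assumption. They also prove few-trajectory lower bounds for regression on the states of a linear system. Our minimax theorem concerns the recovery of $A$ itself when $m\le d/4$.

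**Repeated explosive roots.** Anderson (1959) analyzed explosive autoregressions through the discounted sum of their noise. Nielsen (2008) showed that repeated explosive roots make least squares inconsistent. Phillips and Magdalinos (2013) explain this by a direction in which the state depends on future noise, and give a consistent instrumental-variable procedure for that model. Our lower bounds build on this mechanism. We show that it also occurs without explosive roots, and that it limits all estimators.

**Two-sided regression.** Conditioning on alternate observations to obtain an ordinary regression goes back to Ogawara (1951). It underlies the coding method of Besag (1974) and the exact tests of Dufour and Torrès (2000) for possibly nonstationary autoregressions. Our estimator is a matrix version of this device. We add a second conditioning that controls the design matrix uniformly over $A$, using the smoothed analysis of singular values (Sankar et al., 2006; Bürgisser and Cucker, 2010).

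## 3 Two-Sided Modeling

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 3.1 (Gaussian dynamics).** We observe $m$ independent trajectories $x_0,\dots,x_T\in\mathbb R^d$, where $T\ge4$, $x_0=0$ and
$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}N(0,I_d).$$

Any known nonsingular noise covariance reduces to this case by a change of coordinates. We consider the classes
$$\mathcal B_L=\{A:\|A\|\le L\},\qquad \mathcal S_L=\{A\in\mathcal B_L:\rho(A)\le1\}.$$
The *minimax error* $\mathcal E_\delta(\mathcal A)$ is the infimum of all $\varepsilon$ for which some estimator, possibly randomized, satisfies $\Pr\{\|\hat A-A\|>\varepsilon\}\le\delta$ for every $A\in\mathcal A$. The benchmark from independent data is
$$\eta:=\sqrt{\frac{d+\log(1/\delta)}{mT}}.$$

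Least squares predicts each state from its predecessor. For one trajectory,
$$\hat A_{\rm LS}=\Big(\sum_{t<T}x_{t+1}x_t^\top\Big)G^{-1},\qquad G=\sum_{t<T}x_tx_t^\top .$$

We instead predict a state from both of its neighbors. With $\Lambda:=I+A^\top A$, the law of $x_t$ given all other states is, for $1\le t<T$,
$$N\big(\Lambda^{-1}Ax_{t-1}+\Lambda^{-1}A^\top x_{t+1},\ \Lambda^{-1}\big).\tag{1}$$
Thus $A$ is the inverse of the residual covariance times the coefficient of $x_{t-1}$.

Take the *center times* $t=4j-2$, $1\le j\le\lfloor T/4\rfloor$, in every trajectory. There are $n=m\lfloor T/4\rfloor$ centers in total. Let $Y\in\mathbb R^{n\times d}$ have rows $x_t^\top$, and let $Z\in\mathbb R^{n\times2d}$ have rows $(x_{t-1}^\top,x_{t+1}^\top)$. Let $\Pi$ be the orthogonal projection onto the column space of $Z$. The **two-sided estimator** is
$$[\hat\Theta_-,\hat\Theta_+]=Y^\top Z(Z^\top Z)^{-1},\qquad \hat\Omega=\frac{Y^\top(I-\Pi)Y}{n-2d},\qquad \hat A_{\rm TS}=\hat\Omega^{-1}\hat\Theta_- .\tag{2}$$

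## 4 Theoretical Analysis

We first treat least squares, then the two-sided estimator, and then arbitrary estimators. Throughout, $L_0$ is a sufficiently large absolute constant, which we have not optimized.

### 4.1 Least Squares

Let $m=1$, $\rho(A)\le1$ and $\delta<1/2$. Put $\Gamma_T=\sum_{s<T}A^s(A^s)^\top$ and $\Psi=d\log(d/\delta)+\log\det\Gamma_T$. Theorem 2.1 of Simchowitz et al. (2018), with block length one, states that if $T\ge C\Psi$, then $\|\hat A_{\rm LS}-A\|\le C\sqrt{\Psi/T}$ with probability at least $1-\delta$.

For $A\in\mathcal S_L$ with $L\ge1$, the Schur decomposition gives $\|A^s\|\le\sum_{j<d}\binom sj(2L)^j$. Hence $\log\det\Gamma_T\le Cd^2\log(LT)$, and $O(d^2\log(dL))$ steps suffice for constant error. The quadratic dependence is necessary.

**Theorem 4.1 (Least squares).** *Under Assumption 3.1, let $m=1$, $L\ge L_0$ and $4d\le T\le cd^2/\log L$. There is $A\in\mathcal S_L$ such that, with probability at least $4/5$,*
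$$\|\hat A_{\rm LS}-A\|\ge cL .$$

The matrix has two Jordan blocks of size $\lfloor d/3\rfloor$ with eigenvalue $1$, and is zero elsewhere. Throughout this range of $T$, least squares is no better than the estimate $\hat A=0$, up to a constant factor.

### 4.2 Two-Sided Regression

**Theorem 4.2 (Two-sided regression).** *Under Assumption 3.1, let $A\in\mathbb R^{d\times d}$ be arbitrary, $\delta\in(0,1)$ and $mT\ge C(d+\log(1/\delta))$. With probability at least $1-\delta$,*
$$\big\|\Lambda^{-1/2}(\hat A_{\rm TS}-A)\Lambda^{-1/2}\big\|\le C\eta,\qquad\text{and hence}\qquad\|\hat A_{\rm TS}-A\|\le C(1+\|A\|^2)\,\eta .$$
*The same holds for arbitrary initial states.*

For fixed $L$, the system of Theorem 4.1 is therefore learned in $O(d)$ steps. So is $A=2I$, which least squares never learns when $d\ge2$.

**Remark 4.3.**

1. The proof shows that $\|\hat\Omega^{-1}\|$ is within a factor $2$ of $1+\|A\|^2$. So $\hat r=C\eta\|\hat\Omega^{-1}\|$ is an error bound computable from the data.
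2. The faster rates of least squares on favorable systems can be kept. Return $\hat A_{\rm LS}$ if it lies within $2\hat r$ of $\hat A_{\rm TS}$, and return $\hat A_{\rm TS}$ otherwise. On the event of the theorem, the error is at most $\min\{\|\hat A_{\rm LS}-A\|,3\hat r\}$.
3. Systems $x_{t+1}=Ax_t+Bu_t+w_t$ with observed independent standard Gaussian inputs are covered, by taking $(x_t,u_t)$ as the state.

### 4.3 Arbitrary Estimators

**Systems of bounded norm.** The factor $1+\|A\|^2$ cannot be improved.

**Theorem 4.4 (Minimax rate).** *Under Assumption 3.1, let $m\le d/4$, $L\ge1$ and $\delta\le1/4$. Then*
$$c\min\{L,L^2\eta\}\le\mathcal E_\delta(\mathcal B_L)\le C\min\{L,L^2\eta\}.$$

Accuracy $\varepsilon\le cL$ thus takes $\Theta\big(L^4(d+\log(1/\delta))/\varepsilon^2\big)$ steps. Instability makes a scalar system easier to estimate, but in higher dimensions it makes the worst case harder.

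**Marginally stable systems.** A large norm is an obstacle even without explosive eigenvalues.

**Theorem 4.5 (Marginal stability).** *Under Assumption 3.1, let $m=1$, $L\ge L_0$ and $d\le T\le cd^2/\log L$. Then*
$$\mathcal E_{1/4}(\mathcal S_L)\ge cL\sqrt{d/T}.$$

For $L=\sqrt d$, every estimator needs $\Omega(d^2/\log d)$ steps to reach constant error. On this class, the trajectory length required by Simchowitz et al. is optimal up to logarithms.

**Unknown noise covariance.** Estimator (2) uses the noise covariance, and least squares does not. Some such knowledge is necessary for a guarantee that covers all systems.

**Proposition 4.6.** *Let $d=2$ and $m=1$, and let the noise be $N(0,\Sigma)$ with $\Sigma$ unknown. For every $T$ and every estimator, there are $A\in\mathcal B_2$ and $\frac14I\preceq\Sigma\preceq I$ with $\Pr\{\|\hat A-A\|\ge3/4\}\ge1/3$.*

In summary:

- At **constant norm**, large Jordan blocks cost least squares a factor of $d$ in trajectory length, and two-sided regression removes this cost.
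- At **large norm**, both Jordan blocks and repeated explosive roots limit every estimator.

## 5 Proof Sketch

The upper bound separates local estimation from coverage. Both parts use the following form of the Markov property.

**Lemma 5.1 (Local independence).** *Let $\mathcal T\subseteq\{1,\dots,T-1\}$ contain no two consecutive times. Given $(x_t)_{t\notin\mathcal T}$, the states $(x_t)_{t\in\mathcal T}$ are independent with laws (1).*

Applied to the center times, the lemma makes (2) a regression with fixed design and independent Gaussian errors. Applied to their neighbors, it makes the rescaled design a fixed matrix plus independent Gaussian entries. That fixed matrix may be exponentially large, so we need a coverage bound that does not depend on it.

**Lemma 5.2 (Coverage).** *Let $V\in\mathbb R^{n\times p}$, $n\ge2p$, have independent Gaussian entries with unit variances and arbitrary means. Then $V^\top V\succeq cnI$ with probability at least $1-e^{-n/2}$.*

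These two lemmas give Theorem 4.2. Applied to the odd times, they also give
$$G\succeq cT\Lambda^{-1}\quad\text{with probability at least }1-e^{-d},\text{ whenever }T\ge4d.\tag{3}$$

Since every step injects unit noise, one might expect $G\succeq cTI$. The next lemma shows that (3) can be tight for nearly $d^2$ steps. Let $N$ be the $b\times b$ lower shift matrix, and put $J=I+KN$.

**Lemma 5.3 (Hidden directions).** *Let $K$ exceed a large absolute constant, $r=\lceil\log_2K\rceil$ and $b>16\sqrt{rT}+r$. Let $z_0=0,z_1,\dots,z_T$ be a trajectory of $J\oplus J$. There are random vectors $v_1$ and $v_0=(J\oplus J)^\top v_1$ such that, with probability at least $9/10$,*
$$|v_0|\ge c,\qquad|v_1|\le\frac CK,\qquad\sum_{t=0}^T\langle v_0,z_t\rangle^2\le\frac{CT}{K^2},\qquad\sum_{t=0}^T\langle v_1,z_t\rangle^2\le\frac{CT}{K^4}.$$

The idea is to filter each block with the noise of the other and subtract. Convolution is commutative, so the main terms cancel. The remainder involves the filter at negative lags. A block of size $b$ can implement any polynomial filter of degree less than $b$, and degree about $\sqrt T$ suffices for a polynomial to equal $1$ at $0$ and be small at $-1,\dots,-2T$. This is the origin of the threshold $T\approx d^2$ in Theorems 4.1 and 4.5.

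For Theorem 4.4 and Proposition 4.6, we write an explosive trajectory in terms of a stable one.

**Lemma 5.4 (Time reversal).** *Let $L>1$ and let $O$ be symmetric and orthogonal. Let $y_0\sim N(0,I/(L^2-1))$ and $y_{t+1}=(Oy_t+\xi_t)/L$, with independent standard Gaussian $\xi_t$. Then $x_t=y_t-(LO)^ty_0$ is a trajectory of $A=LO$ under Assumption 3.1.*

The explosive trajectory therefore carries no more information than a stable one together with the single product $Oy_0$. If both eigenspaces of $O$ have dimension greater than $m$, then $m$ such products leave part of $O$ unknown. An error of $\eta$ in the stable matrix $O/L$ becomes an error of $L^2\eta$ in $A$.

## 6 Conclusion and Discussions

For Gaussian noise with known covariance, a norm bound alone determines the minimax rate of identification from few trajectories. Two-sided regression attains this rate. Least squares misses it by a factor of $d$ in trajectory length, even on marginally stable systems.

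**Implications for excitation.** The expected Gram matrix always dominates $(T-1)I$. Lemma 5.3 shows that the realized Gram matrix can be far smaller in a direction chosen by the noise. Excitation of each fixed direction therefore does not imply excitation of all directions at once.

**Future directions.** Our upper bound uses Gaussianity through (1), and we do not know whether it extends to sub-Gaussian noise. For $\mathcal S_L$ with $1\ll L\ll\sqrt d$, our bounds place the trajectory length between $L^2d$ and $\min\{L^4d,d^2\}$, up to logarithms. The exact dependence in this range remains open.

## A Preliminaries and Core Lemmas

**Gaussian matrices.** For an $n\times p$ standard Gaussian matrix with $n\ge p$, all singular values lie within $\sqrt p+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Vershynin, 2012, Corollary 5.35).

**Nets.** There is a set $\mathcal N$ of at most $9^p$ unit vectors in $\mathbb R^p$ such that $\|H\|\le2\max_{a\in\mathcal N}|a^\top Ha|$ for every symmetric $H$ (Vershynin, 2012, Lemmas 5.2 and 5.4).

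**Small balls.** For $g\sim N(\mu,I_\nu)$ with any mean $\mu$, we have $\mathbb Ee^{-s|g|^2}\le(1+2s)^{-\nu/2}$ for $s>0$. Markov's inequality with $s=1/(2\alpha)$ gives
$$\Pr\{|g|^2\le\alpha\nu\}\le(e\alpha)^{\nu/2}.\tag{4}$$

### A.1 Proofs of Lemmas 5.1, 5.2 and 5.4

*Proof of Lemma 5.1.* The joint density is proportional to $\prod_t\exp(-\frac12|x_{t+1}-Ax_t|^2)$. No factor involves two times in $\mathcal T$, which gives conditional independence. The terms of the exponent that involve $x_t$ are $-\frac12x_t^\top\Lambda x_t+x_t^\top(Ax_{t-1}+A^\top x_{t+1})$. Completing the square gives (1). ∎

*Proof of Lemma 5.2.* We use the distance argument of Sankar et al. (2006). Almost surely $V$ has full column rank. Fix a unit vector $a$. Then $1/(a^\top(V^\top V)^{-1}a)$ is the squared distance from $Va$ to the subspace $V(a^\perp)$. The vector $Va$ is Gaussian with identity covariance and is independent of this subspace. So (4) applies conditionally, with $\nu=n-p+1\ge\max\{p,n/2\}$.

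Take $\alpha=1/(81e^3)$. A union bound over $\mathcal N$ shows that $\|(V^\top V)^{-1}\|\le2/(\alpha\nu)$, except with probability at most
$$9^p(e\alpha)^{\nu/2}\le(81e\alpha)^{\nu/2}=e^{-\nu}\le e^{-n/2}.\qquad∎$$

*Proof of Lemma 5.4.* Put $w_t=y_{t+1}-LOy_t$. Then $x_0=0$ and $x_{t+1}=LOx_t+w_t$. In an orthonormal eigenbasis of $O$, the coordinates of $y$ are independent stationary Gaussian processes. A coordinate on which $LO$ acts as $\lambda=\pm L$ has autocovariance $\kappa(j)=\lambda^{-|j|}/(L^2-1)$. The corresponding coordinate of $w$ has autocovariance
$$(1+\lambda^2)\kappa(j)-\lambda\kappa(j-1)-\lambda\kappa(j+1)=\mathbf 1\{j=0\}.$$
Hence the $w_t$ are independent standard Gaussian vectors. ∎

### A.2 Proof of Lemma 5.3

We need a variant of the small-error approximating polynomials of Kahn et al. (1996) and Buhrman et al. (1999), with decaying tails and controlled growth.

**Lemma A.1.** *Let $K$ exceed a large absolute constant, and let $r=\lceil\log_2K\rceil$. There is a polynomial $\varphi$ of degree at most $16\sqrt{rT}+r$ with $\varphi(0)=1$ such that, for integers $u$ and $t$,*
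$$|\varphi(-u)|\le K^{-2}u^{-2}\quad(1\le u\le2T),\qquad|\varphi(t)|\le(K/4)^t\quad(t\ge0).$$

*Proof.* Let $q=\lceil4\sqrt{T/r}\rceil$, and let $U_{q-1}$ be the Chebyshev polynomial of the second kind. Set
$$\psi(t)=\frac1qU_{q-1}\Big(1+\frac t{2T}\Big),\qquad\varphi(t)=\psi(t)^{4r}\prod_{l=1}^r\Big(1+\frac tl\Big).$$
Then $\varphi(0)=1$, and the degree is $4r(q-1)+r\le16\sqrt{rT}+r$.

*(Negative arguments.)* The product vanishes at $-1,\dots,-r$. For $r<u\le2T$, write $1-u/(2T)=\cos\vartheta$, so that $\sin^2\vartheta\ge u/(2T)$. Then
$$\psi(-u)^2=\frac{\sin^2q\vartheta}{q^2\sin^2\vartheta}\le\frac r{8u}.$$
The product has absolute value $\binom{u-1}r\le(eu/r)^r$. Since $r\ge2$ and $r^2\le4^r$,
$$|\varphi(-u)|\le(e/64)^r(r/u)^r\le16^{-r}r^2u^{-2}\le4^{-r}u^{-2}\le K^{-2}u^{-2}.$$

*(Nonnegative arguments.)* Write $1+t/(2T)=\cosh a$, so that $a^2\le t/T$. Then
$$0<\psi(t)=\frac1q\sum_{l=0}^{q-1}\cosh\big((q-1-2l)a\big)\le e^{(q-1)^2a^2/2}\le e^{8t/r}.$$
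The product equals $\binom{t+r}r\le(r+1)^t$. Hence $|\varphi(t)|\le(e^{32}(r+1))^t\le(K/4)^t$ for large $K$. ∎

*Proof of Lemma 5.3.*

*(Algebraic setup.)* Identify $\mathbb R^b$ with the commutative ring $\mathbb R[D]/(D^b)$ through coefficients. The matrix $J$ becomes multiplication by the invertible element $S=1+KD$.

Write $z_t=(X_t,X_t')$. Write the noise of the first block as $W_s=\sum_{i<b}w_{s,i}D^i$, and use primes for the second block. Define
$$M=\sum_{s=0}^{T-1}S^{-s}W_s,\qquad R_t=\sum_{s=t}^{T-1}S^{t-1-s}W_s .$$
Since $X_t=\sum_{s<t}S^{t-1-s}W_s$, we have $X_t=S^{t-1}M-R_t$ for $0\le t\le T$. The same holds for the second block. By commutativity,
$$M'X_t-MX_t'=MR_t'-M'R_t.\tag{5}$$

Let $\nabla f(t)=f(t+1)-f(t)$. The ring acts on polynomials of degree less than $b$ by $D\mapsto\nabla/K$, and under this action $(Sf)(t)=f(t+1)$. With $\varphi$ from Lemma A.1, define the linear functional $\ell(X)=(X\varphi)(0)$, and put
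$$\gamma(i,u):=\ell(D^iS^{-u})=K^{-i}(\nabla^i\varphi)(-u).$$
For $j\in\{0,1\}$, define $v_j\in\mathbb R^{2b}$ by
$$\langle v_j,(X,X')\rangle=\ell\big(S^{-j}(M'X-MX')\big).$$
Substituting $(SX,SX')$ for $(X,X')$ shows that $(J\oplus J)^\top v_1=v_0$.

*(Coefficient bounds.)* Let $1\le u\le2T$, and expand
$$(\nabla^i\varphi)(-u)=\sum_{l=0}^i(-1)^{i-l}\binom il\varphi(l-u).$$
If $l<u$, then $u\le(u-l)(i+1)$, so $|\varphi(l-u)|\le(i+1)^2K^{-2}u^{-2}$. If $l\ge u$, then $|\varphi(l-u)|\le(K/4)^{i-u}$. The binomial coefficients sum to $2^i$, so for $K\ge8$,
$$|\gamma(i,u)|\le2^{-i}\big[(i+1)^2K^{-2}u^{-2}+(4/K)^u\big].$$
Summing gives
$$\sigma_j^2:=\sum_{i\ge0}\sum_{u=j}^{2T}(i+1)\,u\,\gamma(i,u)^2\le CK^{-2j}\qquad(j=1,2).\tag{6}$$

*(Second moments.)* For $j\in\{0,1\}$,
$$\ell(S^{-j}M'R_t)=\sum_{s=0}^{T-1}\ \sum_{s'=0}^{T-1-t}\ \sum_{i,i'<b}w'_{s,i}\,w_{t+s',i'}\,\gamma(i+i',\,s+s'+1+j).$$
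The products of Gaussian variables in this sum are orthonormal, because the two blocks are independent. The second argument of $\gamma$ lies in $[j+1,2T]$, and each pair of arguments $(i,u)$ occurs at most $(i+1)u$ times. So the second moment is at most $\sigma_{j+1}^2$. The same bound holds with the blocks exchanged. By (5),
$$\mathbb E\langle v_j,z_t\rangle^2\le4\sigma_{j+1}^2 .$$

The first $b$ coordinates of $v_1$ are $\ell(S^{-1}M'D^{i'})=\sum_{s,i}w'_{s,i}\gamma(i+i',s+1)$, and the other $b$ are analogous. Hence $\mathbb E|v_1|^2\le2\sigma_1^2$. By (6) and Markov's inequality, each of the three upper bounds in the lemma fails with probability at most $1/40$.

Finally, the first coordinate of $v_0$ is $\ell(M')$. This is a centered Gaussian variable with variance at least $\gamma(0,0)^2=1$. So $|v_0|\ge1/40$ except with probability at most $1/40$. ∎

## B Proofs of the Main Theorems

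### B.1 Proof of Theorem 4.1 (Least squares)

**Claim.** *For $4d\le T\le cd^2/\log L$, some $A\in\mathcal S_L$ has $\|\hat A_{\rm LS}-A\|\ge cL$ with probability at least $4/5$.*

Set $K=L/4$, $b=\lfloor d/3\rfloor$ and $A=J\oplus J\oplus0$. Then $\rho(A)=1$ and $\|A\|\le K+1\le L$.

The inequalities $d\le T\le cd^2/\log L$ and $r\le2\log L$ give $rT\le2cd^2$ and $r\le2cd$. They also force $d$ to be large. For small $c$, therefore, Lemma 5.3 applies. Extend $v_0$ and $v_1$ by zeros to $\mathbb R^d$. With probability at least $4/5$, both the conclusion of that lemma and (3) hold. In particular, $G\succeq cTK^{-2}I$.

The sequence $(\langle\hat A_{\rm LS}^\top v_1,x_t\rangle)_{t<T}$ is the orthogonal projection of $(\langle v_1,x_{t+1}\rangle)_{t<T}$ onto the span of the regressors. Hence
$$\frac{cT}{K^2}\,|\hat A_{\rm LS}^\top v_1|^2\le\sum_{t<T}\langle\hat A_{\rm LS}^\top v_1,x_t\rangle^2\le\sum_{t=1}^T\langle v_1,x_t\rangle^2\le\frac{CT}{K^4}.$$
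Thus $|\hat A_{\rm LS}^\top v_1|\le C/K$, whereas $|A^\top v_1|=|v_0|\ge c$. For $L\ge L_0$,
$$\|\hat A_{\rm LS}-A\|\ge\frac{|A^\top v_1|-|\hat A_{\rm LS}^\top v_1|}{|v_1|}\ge\frac{c-C/K}{C/K}\ge c'L.\qquad∎$$

### B.2 Proof of Theorem 4.2 (Two-sided regression)

**Claim.** *If $mT\ge C(d+\log(1/\delta))$, then $\|\Lambda^{-1/2}(\hat A_{\rm TS}-A)\Lambda^{-1/2}\|\le C\eta$ with probability at least $1-\delta$.*

We have $n\ge mT/8$. Put
$$\tilde Z=Z\,\mathrm{diag}(\Lambda^{1/2},\Lambda^{1/2}),\qquad\tilde A=\Lambda^{-1/2}A\Lambda^{-1/2}.$$
Since $\Lambda\succeq I$ and $\Lambda\succeq A^\top A$, we have $\|\tilde A\|\le1$.

*(Coverage.)* The neighbors of the centers are distinct odd times in $\{1,\dots,T-1\}$. Condition on the states at all other times. By Lemma 5.1, $\tilde Z$ has independent Gaussian entries of unit variance. By Lemma 5.2, $\tilde Z^\top\tilde Z\succeq cnI$ except with probability $\delta/3$.

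*(Local estimation.)* Condition instead on all states other than the centers. Now $\tilde Z$ is fixed, and it has full column rank almost surely. Lemma 5.1 gives
$$Y\Lambda^{1/2}=\tilde Z\,[\tilde A,\tilde A^\top]^\top+\Xi,$$
where $\Xi$ is an $n\times d$ standard Gaussian matrix. Therefore
$$\Xi_0:=\Xi^\top\tilde Z(\tilde Z^\top\tilde Z)^{-1/2}$$
is a $d\times2d$ standard Gaussian matrix. Also,
$$\tilde\Omega:=\Lambda^{1/2}\hat\Omega\Lambda^{1/2}=\frac{\Xi^\top(I-\Pi)\Xi}{n-2d}$$
has the law of the empirical second-moment matrix of $n-2d$ standard Gaussian vectors. Except with probability $2\delta/3$,
$$\|\Xi_0\|\le C\sqrt{d+\log(1/\delta)},\qquad\|\tilde\Omega-I\|\le C\eta\le\tfrac12 .$$

*(Combination.)* Both probability bounds also hold unconditionally. So all three events hold together with probability at least $1-\delta$.

We have $\Lambda^{1/2}\hat\Theta_-\Lambda^{-1/2}=\tilde A+E$, where $E$ consists of the first $d$ columns of $\Xi_0(\tilde Z^\top\tilde Z)^{-1/2}$. Thus $\|E\|\le C\eta$. By (2),
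$$\Lambda^{-1/2}(\hat A_{\rm TS}-A)\Lambda^{-1/2}=\tilde\Omega^{-1}(\tilde A+E)-\tilde A=\tilde\Omega^{-1}\big((I-\tilde\Omega)\tilde A+E\big),$$
which has norm at most $C\eta$. The second bound of the theorem follows from $\|\Lambda\|=1+\|A\|^2$. The values of the initial states were not used. ∎

### B.3 Proof of Theorem 4.4 (Minimax rate)

**Claim.** *For $m\le d/4$, $L\ge1$ and $\delta\le1/4$, the error $\mathcal E_\delta(\mathcal B_L)$ is of order $\min\{L,L^2\eta\}$.*

For the upper bound, the estimate $\hat A=0$ has error at most $L$. This suffices unless $\eta$ is below a small constant, and then Theorem 4.2 applies as well.

For the lower bound we start with a standard packing argument for stable systems. For a unit vector $\theta\in\mathbb R^k$, let $H_\theta=I-2\theta\theta^\top$.

**Lemma B.1.** *Let $k\ge2$, $0<a\le1/2$, $\delta\le1/4$ and $\mathcal H_{k,a}=\{aH_\theta:|\theta|=1\}$. Then*
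$$\mathcal E_\delta(\mathcal H_{k,a})\ge c\min\Big\{a,\sqrt{\frac{k+\log(1/\delta)}{mT}}\Big\}.$$

*Proof.* Let $\zeta_0=0,\zeta_1,\dots,\zeta_q$ be a maximal $1/4$-separated subset of the unit ball of $\mathbb R^{k-1}$. Comparing volumes gives $q\ge4^{k-1}-1\ge2^{k-1}$. Set
$$s^2=\min\Big\{\frac14,\frac{\log(q/\delta)}{20mTa^2}\Big\},\qquad\theta_j=\Big(\sqrt{1-s^2|\zeta_j|^2},\ s\zeta_j\Big),\qquad B_j=aH_{\theta_j}.$$
All angles between the $\theta_j$ are acute. So for $i\ne j$,
$$\|B_i-B_j\|=2a\sin\angle(\theta_i,\theta_j)\ge\sqrt2\,a\,|\theta_i-\theta_j|>as/3.$$

Let $P_j$ be the law of the data under $B_j$. Every state has covariance at most $\frac43I$, and $\|B_j-B_0\|_F^2\le8a^2s^2$. By the chain rule,
$$\mathrm{KL}(P_j\|P_0)\le\tfrac12\,mT\cdot\tfrac43\cdot8a^2s^2\le0.3\log(q/\delta).$$

Suppose some estimator has error at most $as/6$ with probability at least $1-\delta$ on the whole class. The events $E_j=\{\|\hat B-B_j\|\le as/6\}$ are disjoint, so $P_0(E_j)\le\delta/q$ for some $j\ge1$. Data processing and $q/\delta\ge8$ give
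$$\mathrm{KL}(P_j\|P_0)\ge\tfrac34\log(q/\delta)-\log2\ge\tfrac5{12}\log(q/\delta),$$
a contradiction. ∎

For $1\le L\le2$, the theorem follows from $\mathcal H_{d,1/2}\subseteq\mathcal B_L$. Now let $L\ge2$ and $k=d-2m\ge d/2\ge2$. By Lemma B.1, it suffices to prove
$$\mathcal E_\delta(\mathcal B_L)\ge L^2\,\mathcal E_\delta(\mathcal H_{k,1/L}).\tag{7}$$
We do so by converting trajectories $h^1,\dots,h^m$ of an unknown $H_\theta/L$ into trajectories of a system in $\mathcal B_L$.

*(A random embedding.)* Fix a symmetric orthogonal $d\times d$ matrix $O^\circ$ whose $(-1)$-eigenspace has dimension $m+1$. Draw $g^1,\dots,g^m$ independently from $N(0,I/(L^2-1))$, and let $V^\circ$ be the span of all $g^i$ and $O^\circ g^i$.

Almost surely, $V^\circ$ is the direct sum of an $m$-dimensional subspace of each eigenspace. Its orthogonal complement is therefore invariant, has dimension $k$, and meets the $(-1)$-eigenspace in a line. Choose an orthonormal basis $F^\circ\in\mathbb R^{d\times k}$ of the complement whose first column spans this line.

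Fix an orthogonal $Q_\theta$ with $Q_\theta\theta=e_1$, and draw an independent Haar orthogonal $d\times d$ matrix $U$. Define
$$O=UO^\circ U^\top,\qquad y_0^i=Ug^i,\qquad F=UF^\circ Q_\theta .$$
Then $OF=FH_\theta$.

The law of $\mathcal I=\big((y_0^i,Oy_0^i)_{i\le m},F\big)$ does not depend on $\theta$. To see this, let $U'$ be the orthogonal map that fixes $V^\circ$ pointwise and sends $F^\circ$ to $F^\circ Q_\theta$. Then $\mathcal I$ is the image of $\big((g^i,O^\circ g^i)_i,F^\circ\big)$ under $UU'$, and $UU'$ is Haar given the $g^i$. So $\mathcal I$ can be sampled without knowing $\theta$. It determines $V=UV^\circ$ and, since $O^2=I$, the restriction of $O$ to $V$.

*(Simulation.)* For each $i$, start from $\bar y_0^i=y_0^i$ and run $\bar y_{t+1}^i=(O\bar y_t^i+\bar\xi_t^i)/L$ with fresh standard Gaussian noise on $V$. Put
$$y_t^i=\bar y_t^i+Fh_t^i/L,\qquad x_t^i=y_t^i-(LO)^ty_0^i.$$
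These are computable from $\mathcal I$, the fresh noise and the $h^i$.

Given $U$, the $y_0^i$ are independent $N(0,I/(L^2-1))$ vectors. Moreover $y_{t+1}^i=(Oy_t^i+\xi_t^i)/L$, where $\xi_t^i$ is $\bar\xi_t^i$ plus $F$ times the noise of $h^i$. Given $U$ and the $g^i$, the $\xi_t^i$ are independent standard Gaussian vectors in $\mathbb R^d$. By Lemma 5.4, given $U$, the $x^i$ are independent trajectories of $A=LO\in\mathcal B_L$.

Apply any estimator $\hat A$ to them, and return $F^\top\hat AF/L^2$. Since $F^\top AF/L^2=H_\theta/L$, the error is at most $\|\hat A-A\|/L^2$. This proves (7). ∎

### B.4 Proof of Theorem 4.5 (Marginal stability)

**Claim.** *For $d\le T\le cd^2/\log L$, we have $\mathcal E_{1/4}(\mathcal S_L)\ge cL\sqrt{d/T}$.*

Take $K=L/4$ and $b=\lfloor d/3\rfloor$, so that Lemma 5.3 applies as in B.1. Let $p=d-2b\ge d/3$, and consider
$$A=\begin{pmatrix}J\oplus J&0\\B&0\end{pmatrix},$$
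where $B\in\mathbb R^{p\times2b}$ has independent $N(0,K^2/(9T))$ entries. Always $\rho(A)=1$. Since $T\ge d$, we have $\|B\|\le K$ except with probability $2e^{-d/2}\le1/10$, and then $A\in\mathcal S_L$.

The first $2b$ coordinates $z_t$ form a trajectory of $J\oplus J$ that is independent of $B$. The last $p$ coordinates of $x_{t+1}$ equal $Bz_t$ plus independent standard Gaussian noise. Given the data, the rows of $B$ are therefore independent Gaussian vectors with covariance
$$(G_z+9TK^{-2}I)^{-1},\qquad G_z=\sum_{t<T}z_tz_t^\top .$$

By Lemma 5.3, with probability at least $9/10$,
$$\lambda_{\min}(G_z)\le\frac{v_0^\top G_zv_0}{|v_0|^2}\le\frac{CT}{K^2}.$$
Let $a$ be a unit eigenvector of $G_z$ for this eigenvalue. Whenever $\lambda_{\min}(G_z)\le CT/K^2$, the posterior of $Ba$ is Gaussian with covariance $\tau^2I_p$, where $\tau^2\ge cK^2/T$.

Let $\hat B$ be the lower-left block of any estimate $\hat A$. By (4), with conditional probability at least $9/10$,
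$$\|\hat A-A\|\ge|\hat Ba-Ba|\ge c\tau\sqrt p\ge c'L\sqrt{d/T}.$$
The probability that this inequality holds and $A\in\mathcal S_L$ is at least $0.81-0.1>1/4$. Hence, for some fixed $A\in\mathcal S_L$, the inequality holds with probability greater than $1/4$. ∎

### B.5 Proof of Proposition 4.6

Let $a$ be uniform on the unit circle, and let $\zeta$ be an independent real random variable. Put
$$y_0=\zeta a/\sqrt3,\qquad y_{t+1}=(y_t+\xi_t)/2,\qquad x_t=y_t-2^ty_0,$$
with independent standard Gaussian $\xi_t$.

If $\zeta$ has density $|s|e^{-s^2/2}/2$, then $y_0\sim N(0,I/3)$. By Lemma 5.4, $x$ is a trajectory of $(A,\Sigma)=(2I,I)$.

Suppose instead that $\zeta\sim N(0,1)$, and condition on $a$. By Lemma 5.4 in dimension one, the coordinate of $x$ along $a$ has coefficient $2$ and unit noise. The orthogonal coordinate is independent of it, starts at zero, and has coefficient $1/2$ and noise variance $1/4$. So $x$ is a trajectory of
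$$A_a=2aa^\top+\tfrac12(I-aa^\top),\qquad\Sigma_a=aa^\top+\tfrac14(I-aa^\top).$$

The two densities of $\zeta$ cross at $|s|=\sqrt{2/\pi}$, and their total variation distance is
$$\Pr\big\{|N(0,1)|\le\sqrt{2/\pi}\big\}-\big(1-e^{-1/\pi}\big)<0.31 .$$
The two laws of the data are at most this far apart, for every $T$. Since $\|A_a-2I\|=3/2$, an estimate at distance less than $3/4$ from $2I$ is at distance more than $3/4$ from every $A_a$. The failure probability under $(2I,I)$ and the average failure probability under $(A_a,\Sigma_a)$ therefore sum to at least $0.69$. One of these systems has failure probability at least $1/3$. ∎
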